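# Response-dependent mixing times of probit Gibbs samplers for arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ascolani and Zanella (2026) bound the mixing times of two Gibbs samplers for Bayesian probit regression by an eigenvalue that can grow linearly with the sample size $n$. They ask for bounds that take the responses into account. We give such bounds for every design matrix, with no condition on its rank, spectrum or leverages, so that separable data and more parameters than observations are allowed. For independent responses, the prior precision in their bound can be increased by a term that measures the noise in the data. Suppose the design has rank $d$ and each linear predictor has prior variance at most a constant $v$. If each response takes both values with probability at least $q$, both samplers halve the Kullback–Leibler divergence in $O(\log(2d)/q)$ sweeps. If the data are drawn from the model with a centred prior, the number of sweeps is $\min\{d^v,n^{v/(1+v)}\}$ up to logarithms. The first rate is optimal, and the second is optimal up to logarithms. We also determine the rate of the data-augmentation sampler for every data set up to a universal factor, and prove dimension-free bounds for random designs.

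## 1 Introduction

### 1.1 The model

Bayesian probit regression links binary responses to the rows $x_i^\top$ of a nonzero matrix $X\in\mathbb R^{n\times p}$ through
$$y_i\mid\beta\sim\text{Bernoulli}(\Phi(x_i^\top\beta)),\qquad \beta\sim N(m,Q_0^{-1}),\tag{1}$$
with $Q_0$ positive definite. Put $s_i=2y_i-1$. The posterior is the $\beta$-marginal of
$$\pi(z,\beta)\propto N(\beta\mid m,Q_0^{-1})\,N(z\mid X\beta,I_n)\prod_{i=1}^n\mathbf 1(s_iz_i>0).\tag{2}$$
We write $\eta=X\beta$ for the linear predictor, $M=XQ_0^{-1}X^\top$ for its prior covariance, and $d=\operatorname{rank}X$. Unless stated otherwise, $C$ is a universal constant that may change between occurrences.

### 1.2 The algorithms

**Data augmentation.** The kernel $P_{\rm DA}$ of Albert and Chib (1993) first draws $z\mid\beta$, a vector of independent truncated normals. It then draws
$$\beta\mid z\sim N\big((Q_0+X^\top X)^{-1}(Q_0m+X^\top z),\,(Q_0+X^\top X)^{-1}\big).$$

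**Collapsed Gibbs.** The kernel $P_{\rm CG}$ targets the marginal law $\pi_1$ of $z$. It picks $i$ uniformly and redraws $z_i$ from $\pi_1(z_i\mid z_{-i})$. This is the random-scan form of the sampler of Holmes and Held (2006). A *sweep* is one application of $P_{\rm DA}$ or of $P_{\rm CG}^n$.

## 2 Main results

### 2.1 KL-mixing times

For a kernel $P$ with invariant law $\pi$, let
$$\tau_{\rm mix}(\epsilon,\mu,P)=\inf\{t\ge1:\mathrm{KL}(\mu P^t,\pi)\le\epsilon\}.$$
Lower bounds will be stated for the halving time
$$\tau_{\rm half}(P)=\inf\{t\ge1:\mathrm{KL}(\mu P^t,\pi)\le\tfrac12\mathrm{KL}(\mu,\pi)\text{ for all }\mu\}.$$

Let $\mathcal F$ be the class of positive $C^1$ functions $f$ such that $f$, $1/f$ and $\nabla f$ are bounded. Write $\mathrm{Ent}\,f=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$. A random vector $W$ satisfies the log-Sobolev inequality $\mathrm{LSI}(k)$ if
$$\mathrm{Ent}\,f(W)\le\frac k2\,I(f)\quad\text{for all }f\in\mathcal F,\qquad\text{where } I(f)=\mathbb E\frac{|\nabla f(W)|^2}{f(W)}.$$
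Let $\kappa=\kappa(y)$ be the smallest $k$ for which $\eta$ satisfies $\mathrm{LSI}(k)$ under the posterior. The Bakry–Émery criterion gives $\kappa\le\lambda_{\max}(M)$.

### 2.2 Mixing time bounds

Theorem 1 of Ascolani and Zanella (2026) bounds the mixing times of $P_{\rm DA}$ and $P_{\rm CG}^n$ by $\log(\mathrm{KL}(\mu,\pi)/\epsilon)$ times, respectively,
$$2+\lambda_{\max}(M)\qquad\text{and}\qquad\frac{1+\lambda_{\max}(M)}{1+\lambda_{\min}(M)}.\tag{3}$$
We first show that $\kappa$ is the quantity to be estimated.

**Theorem 1.** *For every $X,y,m,Q_0$, every starting law $\mu$ with $z$-marginal $\mu_1$, and $0<\epsilon<\mathrm{KL}(\mu,\pi)<\infty$,*
$$\tau_{\rm mix}(\epsilon,\mu,P_{\rm DA})\le1+\Big\lceil\frac{1+\kappa}2\log\frac{\mathrm{KL}(\mu,\pi)}\epsilon\Big\rceil,\qquad
\tau_{\rm mix}(\epsilon,\mu_1,P^n_{\rm CG})\le\Big\lceil(1+\kappa)\log\frac{\mathrm{KL}(\mu,\pi)}\epsilon\Big\rceil.\tag{4}$$
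*Conversely, $\tau_{\rm half}(P_{\rm DA})\ge\kappa/4$.*

The proof is in Section 5. Thus $\tau_{\rm half}(P_{\rm DA})$ has order exactly $1+\kappa$ for every data set. Our main result bounds $\kappa$.

**Theorem 2.** *Let $X,m,Q_0$ be arbitrary and let $y_1,\dots,y_n$ be independent. Let $D=\operatorname{diag}(q_1,\dots,q_n)$, where*
$$0\le q_i\le\min\{\mathbb P(y_i=0),\mathbb P(y_i=1)\}.$$
*Let $\sigma\ge1$ satisfy $M_{ii}\le\sigma^2$ whenever $q_i>0$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\kappa(y)\le C\,\lambda_{\max}\!\Big(X\big(Q_0+\gamma X^\top DX\big)^{-1}X^\top\Big),\qquad\gamma=\frac1{\sigma^6\log(2\sigma d/\delta)}.\tag{5}$$
*On this event, (4) holds for all $\mu$ and $\epsilon$ with $\kappa$ replaced by this bound.*

The proof is in Appendix B.

**Remark 3.** One may take $q_i=\operatorname{Var}(y_i)$, and the responses need not follow a probit model. For deterministic responses $D=0$, and (5) returns $\lambda_{\max}(M)$ up to a constant. The parameter $\sigma$ involves only the diagonal of $M$, which the usual scalings of the prior keep bounded.

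**Remark 4.** Let $\vartheta=(\lambda_{\max}(M)-\lambda_{\min}(M))/(1+\lambda_{\max}(M))$. For $P_{\rm CG}^n$, the factor $1+\kappa$ in (4) can also be replaced by
$$1+\vartheta+\vartheta^2\,\frac{1+\kappa}{1+\lambda_{\min}(M)},$$
as shown in Section 5. At $\kappa=\lambda_{\max}(M)$ this equals the second factor in (3). Hence our coefficients of the logarithm never exceed those in (3).

#### 2.2.1 Proof technique

Theorem 2 cannot follow from a global bound on the curvature of the posterior. If $d=n$, every response vector is separable, and the Hessian of $-\log\pi(\beta)$ tends to $Q_0$ along a separating ray. We show instead that the potential grows quadratically away from a *typical* posterior draw. A theorem of Milman (2010) then gives the log-Sobolev inequality.

The difficulty is that the draw depends on the responses. Without small leverages, each $y_i$ has an effect of order one on its own predictor $\eta_i$. Lemma 11 deals with this. It shows that, on a fixed set of observations, only an exponentially small fraction of response vectors can put the posterior where the likelihood is flat. Lemma 12 then treats all directions at once.

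### 2.3 Related literature

Roy and Hobert (2007) established geometric ergodicity of $P_{\rm DA}$. The best general quantitative results we know of are (3), which builds on Ascolani, Lavenant and Zanella (2024), and the conductance bound of Lee and Zhang (2024). Kumar et al. (2026, Appendix C.1) recover such bounds through functional inequalities for mixtures. These are worst-case results, and Johndrow et al. (2019) show that imbalanced responses do cause slow mixing. Qin and Hobert (2019, 2022) obtain rates bounded away from one when $p$ is fixed, when the prior shrinks strongly, or when rows of the design are repeated sufficiently often. Response-dependent bounds are the second open question of Ascolani and Zanella (2026).

Several ideas below are borrowed.

- The upper bounds in Theorem 1 use a known two-scale argument, as in Bauerschmidt and Bodineau (2019) and Kumar et al. (2026). They parallel the bound of Chen et al. (2022) for the proximal sampler. Li and Zadik (2026) give a related equivalence between log-Sobolev inequalities and entropy contraction.
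- Concentration via the Prékopa–Leindler inequality follows Maurey (1991).
- The pigeonhole step in Lemma 11 comes from partial colouring (Beck, 1981).
- Lemma 12 is a nonlinear relative of the sampling lemma of Rudelson (1999). It adapts the perceptron-type covering argument of Zhang (2002).

### 2.4 Implications

#### 2.4.1 Noisy responses

**Corollary 5.** *Suppose the $y_i$ are independent, $0<q\le\mathbb P(y_i=1)\le1-q$, and $M_{ii}\le\sigma^2$ for all $i$, with $\sigma\geq1$. With probability at least $1-\delta$,*
$$\kappa\le C\sigma^6\log(2\sigma d/\delta)/q.$$

*Proof.* Take $D=qI_n$ in (5) and use $X(Q_0+\gamma qX^\top X)^{-1}X^\top\preceq(\gamma q)^{-1}I_n$. ∎

For example, consider crossed random effects with a fixed number of factors, or Gaussian process classification with a bounded kernel. With fixed prior variances, $\sigma$ is bounded, while an intercept makes $\lambda_{\max}(M)$ of order $n$. Corollary 5 replaces this by $O(\log(2d)/q)$, whatever the arrangement of the observations. It also applies to an adversarial response vector whose entries are flipped independently with probability $q$.

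#### 2.4.2 Data generated from the model

Under (1), some responses are almost deterministic, and the rate changes.

**Corollary 6.** *Let $m=0$, $M_{ii}\le v$ for all $i$, and $\sigma^2=\max\{1,v\}$. Draw $\beta^*$ and $y$ from (1). With probability at least $1-\delta$,*
$$\kappa\le C\sigma^7\log^{3/2}(2\sigma d/\delta)\,\min\big\{(4d/\delta)^v,\ (4n/\delta)^{v/(1+v)}\big\}.$$

*Proof.* Let $K$ be the minimum above, $t=\sqrt{2\log K}$ and $q=\Phi(-t)\le1/K$. Let $J=\{i:|x_i^\top\beta^*|>t\}$, so that $\mathbb P(i\in J)\le K^{-1/v}$. Given $\beta^*$, apply Theorem 2 at level $\delta/2$ with $q_i=q\mathbf 1(i\notin J)$. Note that $\gamma v\le1$.

With $N=Q_0+\gamma qX^\top X$,
$$\mathbb E\operatorname{tr}(\gamma qN^{-1}X_J^\top X_J)\le K^{-1/v}\operatorname{tr}(\gamma qN^{-1}X^\top X)\le K^{-1/v}\min\{d,n/K\}\le\delta/4.$$
So the first trace is at most $1/2$ with probability at least $1-\delta/2$. In that case $Q_0+\gamma X^\top DX\succeq N/2$, and (5) gives $\kappa\le C/(\gamma q)$. Finally, $1/q\le C(1+t)K$ and $t^2\le2v\log(4d/\delta)$. ∎

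For $v=1$ the rate is $\min\{d,\sqrt n\}$ up to logarithms, for every design. Both factors in (3) can be of order $n$ in this class.

## 3 The role of the design

The dependence on $n$, $d$ and $q$ in these corollaries cannot be improved for either sampler, apart from the logarithms in Corollary 6.

**Proposition 7.** *For each $v>0$ there is $c_v>0$ such that the following hold for suitable $X$ and $Q_0$, with $m=0$ and all $M_{ii}\le v$.*

*(i) Let $d\ge3$ and $q\in(0,1/2]$. For some design of rank $d$ and independent responses with $\mathbb P(y_i=0)=q$, with probability at least $1/2$,*
$$\min\{\tau_{\rm half}(P_{\rm DA}),\tau_{\rm half}(P^n_{\rm CG})\}\ge c_v\,\frac{\log d}q.$$

*(ii) Let $n\ge d\ge1$. For some design with $n$ rows and rank at most $d$, and responses drawn from (1), with probability at least $1/2$,*
$$\min\{\tau_{\rm half}(P_{\rm DA}),\tau_{\rm half}(P^n_{\rm CG})\}\ge c_v\,\frac{\min\{d^v,n^{v/(1+v)}\}}{\log^{v/2}(2d)}.$$

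For the random designs considered by Ascolani and Zanella, all dependence on the dimensions disappears.

**Proposition 8.** *Let $Q_0^{-1}=cI_p$ and $X_{ij}=G_{ij}/\sqrt p$, where the $G_{ij}$ are i.i.d. from a law $F$ with mean zero, variance one and finite fourth moment. The first column may be replaced by a column of ones. Let $\beta^*$ be independent of $X$ with $\mathbb E(x_1^\top\beta^*)^2\le b$. Given $X$ and $\beta^*$, draw $y_i\sim\mathrm{Bernoulli}(\Phi(x_i^\top\beta^*))$ independently. Then, for all $n$ and $p$,*
$$\mathbb P\big(\kappa\le C(c,b,F,\delta)\big)\ge1-\delta.$$

This covers $\beta^*\sim N(0,cI_p)$, with $b=2c$. Their Corollaries 6 and 7 give order $1+n/p$ without an intercept and order $n$ with one. Proposition 8 accounts for the absence of such growth in $n$ in their simulations with an intercept and well-specified data (their Table 2). Both propositions are proved in Appendix C.

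## 4 Discussion

### 4.1 Practical takeaways

If individual predictors have bounded prior variance and the responses are noisy, the prior need not shrink with $n$ to ensure fast mixing. For $m=0$, starting from the prior gives $\mathrm{KL}(\mu,\pi)\le2n+n\log(2+2n\lambda_{\max}(M))$ (Ascolani and Zanella, 2026, Proposition 15). In the setting of Corollary 5, with $\sigma$ and $\delta$ fixed, $O(q^{-1}\log(2d)\log(2n/\epsilon))$ sweeps therefore suffice.

### 4.2 Open questions

1. The dependence on $\sigma$ is not settled. Corollary 5 has $\sigma^6$, while the proof of Proposition 7(i) gives a lower bound on $\kappa$ with $\sigma^2$. We have not computed the universal constant in (5).
2. A power of $\log d$ separates Corollary 6 from Proposition 7(ii).
3. For $P_{\rm CG}$ our lower bounds concern particular designs. We have no characterization valid for every data set.

## 5 Entropy contraction and the log-Sobolev constant

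We prove Theorem 1 and Remark 4. Standard facts on log-Sobolev inequalities can be found in Bakry, Gentil and Ledoux (2014). In particular, if $W$ satisfies $\mathrm{LSI}(1)$ and $f$ is a bounded positive random variable, Herbst's argument and the variational formula for entropy give
$$|\operatorname{Cov}(f,W)|^2\le2\,\mathbb Ef\ \mathrm{Ent}\,f.\tag{6}$$
It suffices to treat densities bounded above and away from zero. The general case follows by truncation and lower semicontinuity of KL.

Set $Af(\eta)=\mathbb E[f(z)\mid\eta]$ and $Bg(z)=\mathbb E[g(\beta)\mid z]$. The formulas for the conditionals define these functions on all of $\mathbb R^n$. They belong to $\mathcal F$, and
$$\nabla Af=\operatorname{Cov}(f,z\mid\eta),\qquad\nabla Bg=\operatorname{Cov}(g,\eta\mid z).$$
The law of $z\mid\eta$ is $N(\eta,I_n)$ restricted to a convex set. The law of $\eta\mid z$ is Gaussian, with covariance $H=X(Q_0+X^\top X)^{-1}X^\top\preceq I_n$ and mean $Hz$ plus a constant. Both satisfy $\mathrm{LSI}(1)$.

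*Upper bound for $P_{\rm DA}$.* The definition of $\kappa$ and (6) give $\mathrm{Ent}\,Af\le\kappa\,\mathbb E\,\mathrm{Ent}(f\mid\eta)$. Since $\mathrm{Ent}\,f=\mathrm{Ent}\,Af+\mathbb E\,\mathrm{Ent}(f\mid\eta)$,
$$\mathrm{Ent}\,Af\le\frac\kappa{1+\kappa}\mathrm{Ent}\,f,\qquad\mathrm{Ent}\,f\le(1+\kappa)\,\mathbb E\,\mathrm{Ent}(f\mid\eta).\tag{7}$$
The second inequality shows that $z$ satisfies $\mathrm{LSI}(1+\kappa)$. The same argument for $B$ then gives $\mathrm{Ent}\,Bg\le\frac{1+\kappa}{2+\kappa}\mathrm{Ent}\,g$.

One sweep sends the relative density $g$ of $\beta$ to $ABg(X\beta)$. It therefore multiplies the divergence of the $\beta$-marginal by at most $\kappa/(2+\kappa)\le e^{-2/(1+\kappa)}$. By data processing, the joint divergence after $t+1$ sweeps is at most the divergence of the $\beta$-marginal after $t$ sweeps.

*Upper bound for $P_{\rm CG}$.* The $z_i$ are independent given $\eta$. Tensorization and Jensen's inequality give
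$$\mathbb E\,\mathrm{Ent}(f\mid\eta)\le\sum_i\mathbb E\,\mathrm{Ent}(f\mid\eta,z_{-i})\le\sum_i\mathbb E\,\mathrm{Ent}(f\mid z_{-i}).$$
By convexity, one step of $P_{\rm CG}$ lowers the entropy by at least $1/n$ times the last sum. By (7), it contracts KL by the factor $1-1/(n(1+\kappa))$.

*Proof of Remark 4.* Let $\lambda=\lambda_{\min}(M)$. The vector $z'=z/\sqrt{1+\lambda}$ is the latent vector of an augmentation whose predictor $\eta'$ has Gaussian prior with covariance $M'=(M-\lambda I_n)/(1+\lambda)$. Up to a constant, $\eta'=H'z'+(H')^{1/2}\xi$, where $\xi$ is an independent standard normal vector and $H'=M'(I_n+M')^{-1}$ has norm $\vartheta$. By tensorization, $\eta'$ satisfies $\mathrm{LSI}(\vartheta+\vartheta^2(1+\kappa)/(1+\lambda))$. Apply (7) and the previous paragraph to $(z',\eta')$.

*Lower bound.* Let $g(\eta)$ and $f(z)$ be in $\mathcal F$, and let $\alpha=\Phi'/\Phi$, a positive decreasing function. Integration by parts gives
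$$\nabla Bg=H\,\mathbb E[\nabla g\mid z],\qquad\partial_iAf=\mathbb E\Big[\Big(1-\frac{\alpha(s_i\eta_i)}{\alpha(s_i\eta_i-s_iz_i)}\Big)\partial_if\ \Big|\ \eta\Big].$$
The factor in parentheses lies in $[0,1]$. By Cauchy–Schwarz, $I(ABg)\le I(Bg)\le I(g)$. The conditional log-Sobolev inequalities yield
$$\mathrm{Ent}\,g-\mathrm{Ent}\,ABg=\mathbb E\,\mathrm{Ent}(g\mid z)+\mathbb E\,\mathrm{Ent}(Bg\mid\eta)\le I(g).$$
Hence $\mathrm{Ent}\,g-\mathrm{Ent}\,(AB)^tg\le tI(g)$. For $t=\tau_{\rm half}(P_{\rm DA})$, starting from $\mu\propto g\pi$ shows that the left side is at least $\frac12\mathrm{Ent}\,g$. Thus $\kappa\le4t$. ∎

## Appendix A. Auxiliary results

### A.1 Published tools

- **(T1)** (Sampford, 1953.) Let $h=-\log\Phi$ and $\alpha=-h'$. Then $h''(r)=\alpha(r)(r+\alpha(r))$ is decreasing and lies in $(0,1)$. Hence $\alpha$ is decreasing and 1-Lipschitz, and $r+\alpha(r)$ is positive and increasing.
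- **(T2)** (Prékopa–Leindler.) If nonnegative measurable functions satisfy $\sqrt{f_0(x)f_1(x')}\le f((x+x')/2)$ for all $x,x'$, then $\int f_0\int f_1\le(\int f)^2$.
- **(T3)** Let $\nu$ have a smooth positive log-concave density. Suppose $\nu\{\operatorname{dist}(\cdot,E)\ge t\}\le4e^{-t^2/8}$ for all $t>0$ whenever $\nu(E)\ge1/2$. Then $\nu$ satisfies a Gaussian isoperimetric inequality with a universal constant (Milman, 2010, Theorem 1.1), and hence $\mathrm{LSI}(C)$ (Ledoux, 1999).
- **(T4)** (Borell, 1974.) Under a log-concave law, every linear functional $r$ satisfies $\|r\|_4\le C\|r\|_1$.
- **(T5)** (Sudakov's inequality; see Vershynin, 2018.) A set $E$ with Gaussian width $w=\mathbb E\sup_{x\in E}x^\top\xi$, where $\xi\sim N(0,I)$, is covered by $\exp(Cw^2/t^2)$ balls of radius $t$.
- **(T6)** (Tropp, 2012, Theorem 1.1.) Suppose independent positive semidefinite $d\times d$ matrices have norms at most $1/L$ and their sum has mean $I_d$. Then the sum is $\succeq I_d/2$ with probability at least $1-de^{-L/8}$.

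### A.2 Concentration of the posterior

Replacing $\beta$ by $Q_0^{1/2}\beta$ leaves $\eta$, $\kappa$ and (5) unchanged. We therefore assume $Q_0=I_p$, except in Section C.1, so that $|x_i|^2=M_{ii}$. Write
$$r_i=s_ix_i^\top\beta,\qquad\alpha_i=\alpha_i(\beta)=\alpha(r_i),\qquad U_s(\beta)=\tfrac12|\beta-m|^2+\sum_ih(r_i).$$
The posterior of $\beta$ is $\pi_s\propto e^{-U_s}$. Define the metric
$$\rho(\beta,\beta')^2=|\beta-\beta'|^2+\sum_i(\alpha_i(\beta)-\alpha_i(\beta'))^2.$$

**Lemma 9.** *Fix $s$.*

*(i) If $f$ is 1-Lipschitz for $\rho$, then $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2}$ under $\pi_s$ for all real $t$. In particular, $\operatorname{Var}f\le2$ and $\|f-\mathbb Ef\|_4\le C$. Also, $\pi_s(f\le b)\ge e^{-u}$ implies $\mathbb Ef\le b+2\sqrt u$.*

*(ii) Let $N\succeq0$ and $\mathcal G=\{\beta:w^\top Nw\le\rho(\beta,\beta+w)^2\text{ for all }w\}$. If $\pi_s(\mathcal G)\ge3/4$, then $\kappa\le C\lambda_{\max}(X(I_p+N)^{-1}X^\top)$.*

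*Proof.* Since $0\le h''\le1$,
$$h(a)\ge h(c)+h'(c)(a-c)+\tfrac12(h'(a)-h'(c))^2.$$
Add this to the same inequality for $a'$, with $c=(a+a')/2$. This gives $h(a)+h(a')-2h(c)\ge\frac14(h'(a)-h'(a'))^2$. Consequently
$$\sqrt{\pi_s(\beta)\pi_s(\beta')}\le e^{-\rho(\beta,\beta')^2/8}\,\pi_s\big((\beta+\beta')/2\big).\tag{8}$$

(i) We have $|t|\rho/2-\rho^2/8\le t^2/2$. So (T2), applied to $e^{tf}\pi_s$ and $e^{-tf}\pi_s$, gives $\mathbb Ee^{tf}\,\mathbb Ee^{-tf}\le e^{t^2}$. Jensen's inequality gives the first claim. The others follow by expansion at $t=0$ and by Chernoff's bound.

(ii) Measure distances in the norm $\|w\|^2=w^\top(I_p+N)w$. Let $\pi_s(E)\ge1/2$ and $E'=\{\operatorname{dist}(\cdot,E)\ge t\}$. For $\beta\in E\cap\mathcal G$ and $\beta'\in E'$, we have $\rho(\beta,\beta')^2\ge t^2/2$. By (8) and (T2), $\pi_s(E\cap\mathcal G)\pi_s(E')\le e^{-t^2/8}$. Since $\pi_s(E\cap\mathcal G)\ge1/4$, (T3) shows that $(I_p+N)^{1/2}\beta$ satisfies $\mathrm{LSI}(C)$. The claim follows from the chain rule. ∎

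### A.3 Increments of the score

For $a_i\in\{\pm1\}$ and $\tau>0$, define
$$\psi_i(\tau)=|\alpha(r_i+s_ia_i\tau)-\alpha(r_i)|.$$
By monotonicity of $\alpha$,
$$a_ix_i^\top w\ge\tau\quad\Longrightarrow\quad|\alpha_i(\beta+w)-\alpha_i(\beta)|\ge\psi_i(\tau).\tag{9}$$

**Lemma 10.** *Let $\omega=1+\tau$. Then $\psi_i(\tau)\ge\frac\tau2\min\{1,\alpha_i/\omega\}$. If $s_ia_i=-1$ and $r_i<\omega/2$, then also $\psi_i(\tau)\ge\tau/8$.*

*Proof.* By (T1), $h''\ge h''(0)>1/2$ on $(-\infty,0]$, and $h''\ge\alpha(0)\alpha\ge\alpha/2$ on $[0,\infty)$. So $h''\ge\frac12\min\{1,\alpha\}$ everywhere.

Let $\theta=\min\{1,\alpha_i/\omega\}$, so that $\alpha_i\ge\theta(1+\tau)$. If $\alpha\ge\theta$ on the segment from $r_i$ to $r_i+s_ia_i\tau$, integrating $h''$ gives $\psi_i(\tau)\ge\theta\tau/2$. Otherwise $\alpha<\theta$ at the far endpoint, and $\psi_i(\tau)\ge\theta\tau$.

For the second claim, the interval $[r_i-\tau,r_i-\tau/2]$ lies below $1/2$, where $h''\ge h''(1/2)>1/4$. ∎

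## Appendix B. Proof of Theorem 2

### B.1 One set of observations

Let $\zeta=c_0/\sigma^2$, where $c_0>0$ is a small universal constant. For $T\subset\{1,\dots,n\}$ and $a\in\{\pm1\}^T$, define the event
$$\mathcal B(T,a)=\Big\{(s,\beta):\ \sum_{i\in T}\psi_i(\tau)^2\le\tfrac14\zeta^2\tau^2|T|\ \text{ for some }\tau>0\Big\}.$$

**Lemma 11.** *Suppose $|x_i|\le\sigma$ for $i\in T$. Fix $a$ and the signs $s_i$ outside $T$. Draw $s_T$ uniformly and then $\beta\sim\pi_s$. Then $\mathbb P(\mathcal B(T,a))\le3e^{-\zeta^2|T|}$.*

*Proof.* Put $k=|T|$ and $u=\zeta^2k$. We may assume $u\ge1$, so $k\ge c_0^{-2}$. The constants $C$ in this proof do not depend on $c_0$.

*Step 1: reduction to counting.* Let $T^-(s)=\{i\in T:s_ia_i=-1\}$. For fixed $s$ and $\omega\ge1$, set
$$A_\omega=\Big\{\beta:\sum_{i\in T}\min\{1,\alpha_i/\omega\}^2\le u\Big\},\qquad B_\omega=\big\{\beta:\#\{i\in T^-(s):r_i<\omega/2\}\le k/16\big\}.$$
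By Lemma 10, if $\zeta\le1/16$, the event $\mathcal B(T,a)$ implies $\beta\in A_\omega\cap B_\omega$ for some $\omega$.

The sets $B_\omega$ decrease with $\omega$. The sets $A_\omega$ increase to $\mathbb R^p$ and are right-continuous in $\omega$. Let $\omega(s)$ be the least $\omega\ge1$ with $\pi_s(A_\omega)\ge e^{-u}$. The union of the $A_\omega$ over $\omega<\omega(s)$ has measure at most $e^{-u}$. Hence the conditional probability of $\mathcal B(T,a)$ given $s$ is at most $e^{-u}+\pi_s(B_{\omega(s)})$.

It therefore suffices to prove
$$|\mathcal E|\le2^ke^{-k/11},\qquad\text{where }\mathcal E=\{s_T:\pi_s(B_{\omega(s)})\ge e^{-u}\}.\tag{10}$$

*Step 2: most scores are small.* Fix $s$ and let $\omega=\omega(s)$. The function $f=(\sum_{i\in T}\min\{\alpha_i,\omega\}^2)^{1/2}$ is 1-Lipschitz for $\rho$, and $f\le\omega\sqrt u$ on $A_\omega$. Lemma 9(i) gives $\mathbb Ef\le3\omega\sqrt u$ and $\mathbb Ef^2\le11\omega^2u$. So, for all $i\in T$ outside a set $J(s)\subset T$ of size at most $k/1000$,
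$$\mathbb E\min\{\alpha_i,\omega\}^2\le11000\,\zeta^2\omega^2.$$
For these $i$ and small $c_0$, we have $\pi_s(\alpha_i\le\omega)\ge1/2$. Lemma 9(i) then gives $\|\alpha_i\|_4\le C\omega$. Apply Hölder's inequality to $\alpha_i=\min\{\alpha_i,\omega\}\max\{1,\alpha_i/\omega\}$ to get
$$\|\alpha_i\|_{L^{4/3}(\pi_s)}\le C\zeta\,\omega(s),\qquad i\in T\setminus J(s).\tag{11}$$

*Step 3: a partition of $\mathcal E$.* The set of all sums $\sum_{i\in T}s_ix_i$ has Gaussian width at most $\sigma k$. By (T5), it splits into at most $e^{k/100}$ cells of diameter at most $C\sigma\sqrt k$. Put two elements of $\mathcal E$ in the same class if they share

- the cell containing $\sum_{i\in T}s_ix_i$,
- the set $J(s)$ and the signs on it, and
- the number $|T^-(s)|$.

The second item takes at most $(2000e)^{k/1000}\le e^{k/100}$ values. The third takes at most $k+1\le e^{k/100}$ values. So there are at most $e^{3k/100}$ classes.

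We show next that each class has Hamming diameter less than $k/4$. By Hoeffding's inequality, each then has at most $2^ke^{-k/8}$ elements, and (10) follows.

*Step 4: comparing two posteriors.* Suppose $s$ and $s'$ lie in one class and differ on a set $\Delta$ with $|\Delta|\ge k/4$. Assume $\omega:=\omega(s)\ge\omega(s')$. Primes denote quantities computed from $s'$ and $\beta'\sim\pi_{s'}$. The definition of the classes has three consequences:

- The vector $g=\sum_{i\in\Delta}s_ix_i=\frac12\sum_{i\in T}(s_i-s_i')x_i$ satisfies $|g|\le C\sigma\sqrt k$.
- The set $\Delta$ avoids $J(s)=J(s')$. By (11), $\|\alpha_i\|_{4/3}$ and $\|\alpha_i'\|_{4/3}$ are at most $b:=C\zeta\omega$ for $i\in\Delta$.
- We have $|\Delta\cap T^-(s)|=|\Delta|/2\ge k/8$.

Consider the following sum, whose terms are positive by (T1):
$$S=\mathbb E\sum_{i\in\Delta}(r_i+\alpha_i)+\mathbb E\sum_{i\in\Delta}(r_i'+\alpha_i').$$

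We first bound $S$ from below. The function $\sum_\Delta(r_i+\alpha_i)=g^\top\beta+\sum_\Delta\alpha_i$ is $C\sigma\sqrt k$-Lipschitz for $\rho$. It is at least $\omega k/32$ on $B_\omega$, and $\pi_s(B_\omega)\ge e^{-u}$. Applying Lemma 9(i) to its negative gives, for small $c_0$,
$$S\ge\omega k/32-C\sigma\zeta k\ge\omega k/64.\tag{12}$$
In particular, $2bk\le S/2$ for small $c_0$. Since $\sum_\Delta(r_i+r_i')=g^\top(\beta-\beta')$, it follows that
$$S\le2|g|\,|\mathbb E\beta-\mathbb E\beta'|.\tag{13}$$

To bound the difference of means, run two stationary Langevin diffusions with potentials $U_s$ and $U_{s'}$, driven by the same Brownian motion. Their drifts $-\nabla U_s$ and $-\nabla U_{s'}$ are globally Lipschitz. The part common to both potentials is 1-strongly convex, and $s_i'=-s_i$ on $\Delta$. Hence, along the paths,
$$\frac12\frac{\mathrm d}{\mathrm dt}|\beta_t-\beta_t'|^2\le-|\beta_t-\beta_t'|^2+\sum_{i\in\Delta}(\alpha_i+\alpha_i')(r_i+r_i').$$
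Integrate over $[0,t]$, take expectations, divide by $t$ and let $t\to\infty$. Stationarity and the inequalities of Jensen and Hölder give
$$|\mathbb E\beta-\mathbb E\beta'|^2\le2b\sum_{i\in\Delta}(\|r_i\|_4+\|r_i'\|_4).$$
By (T4) and $|r_i|\le(r_i+\alpha_i)+\alpha_i$, the right side is at most $Cb(S+2bk)\le CbS$. Combining this with (13),
$$S\le C|g|^2b\le C\sigma^2\zeta\,\omega k=Cc_0\,\omega k.$$
This contradicts (12) when $c_0$ is small. ∎

### B.2 All directions

Let $L=C_1\sigma^4\log(2\sigma d/\delta)$, with $C_1$ a large universal constant. Then $L\sigma^2=C_1/\gamma$.

**Lemma 12.** *Suppose $|x_i|\le\sigma$ for $i\in R$. Fix the signs outside $R$, draw $s_R$ uniformly and then $\beta\sim\pi_s$. With probability at least $1-\delta/8$,*
$$|X_Rw|^2\le L\sigma^2\rho(\beta,\beta+w)^2\qquad\text{for all }w\in\mathbb R^p.$$

*Proof.* Discard zero rows from $R$. Let $\Lambda=L\sigma^2I_p+X_R^\top X_R$. For $i\in R$, let $\xi_i=\Lambda^{-1/2}x_i$ and $\ell_i=|\xi_i|^2$. Then $0<\ell_i\le1/L$ and $\sum_R\ell_i\le d$.

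Given $w\ne0$, put $\lambda=|\Lambda^{1/2}w|$ and $e=\Lambda^{1/2}w/\lambda$. Then $|e|=1$ and $x_i^\top w=\lambda\,\xi_i^\top e$.

*Step 1: greedy approximation.* Let $\tau_j=2^{-j}L^{-1/2}$ for $j\ge0$. Start from $\hat e=0$ and run stages $j=0,1,\dots$. During stage $j$, as long as some $i\in R$ has $|\xi_i^\top(e-\hat e)|>\tau_j$, add $\pm\tau_j\xi_i/\ell_i$ to $\hat e$, with the sign of $\xi_i^\top(e-\hat e)$.

Each update lowers $|e-\hat e|^2$ by at least $\tau_j^2/\ell_i$, so each stage terminates. Call its output $e_j$. Let $K_j$ be the sum of $1/\ell_i$ over all updates in stages $0,\dots,j$. The total decrease is at most one, so
$$\sum_j\tau_j^2K_j\le4/3.\tag{14}$$

Let $T_j=\{i\in R:2\tau_j\le|\xi_i^\top e_j|\le7\tau_j\}$ and $a_{j,i}=\operatorname{sign}(\xi_i^\top e_j)$. For $i\in T_j$,
$$\tau_j\le a_{j,i}\,\xi_i^\top e\le8\tau_j.\tag{15}$$
So each $i$ lies in at most four of the $T_j$. Conversely, $|\xi_i^\top e|\le\tau_0$. Hence, if $\xi_i^\top e\ne0$, some $j$ has $3\tau_j\le|\xi_i^\top e|\le6\tau_j$, and then $i\in T_j$. Therefore
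$$|X_Rw|^2\le36\lambda^2\sum_j\tau_j^2|T_j|.\tag{16}$$

*Step 2: a weighted union bound.* Record stages $0,\dots,j$ as a word $W_j$, with a letter $(i,\pm)$ for each update and a stop letter after each stage. This word determines $(T_j,a_j)$, by a rule that does not involve $s$ or $\beta$.

Give $(i,\pm)$ weight $\ell_i/(8d)$ and the stop letter weight $1/4$. Let $P(W)$ be the product of the weights in a word $W$. The letters have total weight at most $1/2$, so $\sum_WP(W)\le1$ over nonempty words. Put $c(W)=\log(24/(\delta P(W)))$.

Since $x\log(8d/x)$ increases on $(0,1]$, we have $\log(8d/\ell_i)\le\log(8dL)/(L\ell_i)$. Thus
$$c(W_j)\le\log(24/\delta)+(j+1)\log4+K_j\log(8dL)/L.$$
By (14),
$$\sum_j\tau_j^2c(W_j)\le C\log(8dL/\delta)/L.\tag{17}$$
By Lemma 11, the following holds with probability at least $1-\sum_W3e^{-c(W)}\ge1-\delta/8$. For every possible word $W$, with associated pair $(T,a)$, either $\zeta^2|T|\le c(W)$ or $\mathcal B(T,a)$ does not occur.

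*Step 3: summation.* Work on this event, and put $\delta_i=\alpha_i(\beta+w)-\alpha_i(\beta)$. By (15) and (9) with $\tau=\lambda\tau_j$, for every $j$,
$$\zeta^2\lambda^2\tau_j^2|T_j|\le\lambda^2\tau_j^2c(W_j)+4\sum_{i\in T_j}\delta_i^2.$$
Sum over $j$ and use (16) and (17). For large $C_1$,
$$|X_Rw|^2\le\frac{36}{\zeta^2}\Big(\frac{C\log(8dL/\delta)}L\lambda^2+16\sum_i\delta_i^2\Big)\le\frac{\lambda^2}2+\frac{L\sigma^2}2\sum_i\delta_i^2.$$
Substituting $\lambda^2=L\sigma^2|w|^2+|X_Rw|^2$ completes the proof. ∎

### B.3 Conclusion

Generate the responses in two stages. First include each $i$ in $R$ independently with probability $2q_i$. Then let $y_i$ be a fair coin for $i\in R$, and a Bernoulli variable with parameter $(\mathbb P(y_i=1)-q_i)/(1-2q_i)$ for $i\notin R$. This gives the correct law.

Condition on $R$ and on the responses outside it. By Lemma 12 and Markov's inequality, with probability at least $1-\delta/2$ the hypothesis of Lemma 9(ii) holds with $N=X_R^\top X_R/(L\sigma^2)$.

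It remains to bound $\Lambda=L\sigma^2I_p+X_R^\top X_R$ from below. Its mean is $\bar\Lambda=L\sigma^2I_p+2X^\top DX$, and the two matrices agree on the kernel of $X$. On the row space of $X$, split $L\sigma^2I_p$ into $\lceil L\rceil$ equal parts. Then $\bar\Lambda^{-1/2}\Lambda\bar\Lambda^{-1/2}$ is a sum of independent positive semidefinite matrices of norm at most $1/L$. By (T6), $\Lambda\succeq\bar\Lambda/2$ with probability at least $1-de^{-L/8}\ge1-\delta/2$.

In that case $I_p+N\succeq(I_p+\gamma X^\top DX)/(2C_1)$, and Lemma 9(ii) gives (5). ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Proposition 7

Take $Q_0^{-1}=vI_p$ and $p$ groups of $k$ observations. The rows in group $j$ equal the $j$th coordinate vector, and any remaining rows are zero. The posterior factorizes over groups. We claim that, if some group has constant responses,
$$\tau_{\rm half}(P_{\rm DA})\ge kv/4,\qquad\tau_{\rm half}(P^n_{\rm CG})\ge\theta/4,\quad\text{where }\theta=1+(k-1)v.\tag{18}$$

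By symmetry, assume that group $j$, with index set $J$, has all responses equal to one. Then $\log\pi(\beta_j>t)\sim-t^2/(2v)$ as $t\to\infty$. Since $\sqrt k\,\beta_j$ is a 1-Lipschitz function of $\eta$, Herbst's argument forces $\kappa\ge kv$. Theorem 1 gives the first bound.

For the second, let $Z=\sum_{i\in J}z_i$. Truncation from below raises the mean, so $\mathbb E[z_i\mid z_{-i}]\ge v(Z-z_i)/\theta$ for $i\in J$. One step of $P_{\rm CG}$ therefore multiplies the mean of $Z$ by at least $1-1/(n\theta)$.

Let $\mu$ be $\pi_1$ translated by $a>0$ in each coordinate of $J$. Then
$$\mathrm{KL}(\mu,\pi_1)=\frac{a^2k}{2(1+kv)}+O(a).$$
By the Bakry–Émery criterion, $Z$ is sub-Gaussian under $\pi_1$ with variance proxy $k(1+kv)$. So every law $\nu$ satisfies $\mathrm{KL}(\nu,\pi_1)\ge(\mathbb E_\nu Z-\mathbb E_{\pi_1}Z)^2/(2k(1+kv))$. Hence
$$\liminf_{a\to\infty}\frac{\mathrm{KL}(\mu P_{\rm CG}^{nt},\pi_1)}{\mathrm{KL}(\mu,\pi_1)}\ge\Big(1-\frac1{n\theta}\Big)^{2nt}\ge1-\frac{2t}\theta,$$
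which proves (18).

(i) Take $p=d$ and $k=\lfloor\log d/(2q)\rfloor\ge\log d/(4q)$. Each group is constant with probability at least $(1-q)^k\ge e^{-2qk}\ge1/d$. So some group is constant with probability at least $1-1/e$.

(ii) Take $p=\min\{d,\lfloor n^{1/(1+v)}\rfloor\}$. Since halving times are at least one, we may assume that $p$ exceeds a constant depending on $v$. Define $x$ by $\Phi(-x)=1/p$. Gaussian tail bounds give $\Phi(-\sqrt v\,x)\le(C\sqrt{\log p}/p)^v$, with $C\ge1$. Take
$$k=\big\lfloor\tfrac14\big(p/(C\sqrt{\log p})\big)^v\big\rfloor.$$
Then $k\ge1$ and $pk\le n$. With probability at least $1-e^{-2}$, some group has $|\beta_j^*|\ge\sqrt v\,x$. Given $\beta^*$, that group is constant with probability at least $3/4$. The product of these probabilities exceeds $1/2$, and (18) applies. ∎

### C.2 Proof of Proposition 8

Here constants may depend on $c,b,F,\delta$, and "typically" means with probability at least $1-\delta/10$. Since $\kappa\le\operatorname{tr}M$ and $\mathbb E\operatorname{tr}M\le2cn$, we may assume that $n$ exceeds any fixed constant.

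After normalizing $Q_0$, write $X=\Xi\Sigma$. Here $\Sigma$ is diagonal, and $\Xi$ is $G$, with its first column replaced by ones if there is an intercept. The rows $\xi_i$ of $\Xi$ satisfy $\mathbb E(\xi_i^\top e)^2=1$ and $\mathbb E(\xi_i^\top e)^4\le C$ for unit vectors $e$. By the Paley–Zygmund inequality, $\mathbb P(|\xi_i^\top e|\ge1/2)\ge\theta$ for a constant $\theta>0$. Latała (2005) gives $\mathbb E\|G\|\le C(\sqrt n+\sqrt p)$. So typically both $\|G\|$ and $\|\Xi\|$ are at most $C(\sqrt n+\sqrt p)$.

Call row $i$ regular if $|x_i|\le\sigma$ and $|x_i^\top\beta^*|\le\sigma$. Choose a constant $\sigma\ge1$ such that each row is irregular with probability at most $\theta\delta/40$, and put $q=\Phi(-\sigma)$. Let $R_0$ contain each index independently with probability $2q$, and let $R$ be the set of its regular indices.

Typically $|R_0\setminus R|\le q\theta n/2$, and typically $|R_0|\ge qn$. Then $|R|\ge qn/2$. As in Section B.3, we can generate $y$ so that $s_R$ is uniform given $X$, $\beta^*$, $R_0$ and the other responses.

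We show that, on these typical events and one more below,
$$|Xw|\le C\rho(\beta,\beta+w)\quad\text{for all }w\tag{19}$$
with probability at least $1-\delta/8$ over $(s_R,\beta)$. Markov's inequality and Lemma 9(ii), with $N=X^\top X/C^2$, then finish the proof. Let $K$ be a large constant.

*Case $n\ge Kp$.* For a unit vector $e$, let $T_e=\{i\in R:|\xi_i^\top e|\ge1/2\}$ and $a_{e,i}=\operatorname{sign}(\xi_i^\top e)$. For a class of VC dimension $O(p)$, the expected uniform deviation of empirical frequencies is $O(\sqrt{p/n})$ (Vershynin, 2018, Section 8.3). Apply this to the i.i.d. pairs $(\xi_i,\mathbf 1(i\in R_0))$ and remove the irregular indices. Typically, $|T_e|\ge q\theta n$ for all $e$.

By Sauer's lemma, the number of distinct pairs $(T_e,a_e)$ is at most $(3n/(p+1))^{2(p+1)}$. For large $K$ this is at most $\exp(\zeta^2q\theta n/2)$. By Lemma 11, none of the events $\mathcal B(T_e,a_e)$ occurs, with probability at least $1-3\exp(-\zeta^2q\theta n/2)\ge1-\delta/8$.

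Now use (9) with $e=\Sigma w/|\Sigma w|$ and $\tau=|\Sigma w|/2$. This gives
$$\rho(\beta,\beta+w)^2\ge\zeta^2q\theta n|\Sigma w|^2/16.$$
Since $\|\Xi\|\le C\sqrt n$, (19) follows.

*Case $n<Kp$.* Now $\|G\|/\sqrt p\le C$. Without an intercept, (19) follows from $\rho(\beta,\beta+w)\ge|w|$. With an intercept, write $Xw=t\mathbf 1+f$, where $|f|\le C|w|$. Apply Lemma 11 to $T=R$ and the two constant sign vectors. Since $\alpha$ is 1-Lipschitz, with probability at least $1-6\exp(-\zeta^2qn/2)\ge1-\delta/8$,
$$\rho(\beta,\beta+w)\ge\tfrac12\zeta|t|\sqrt{|R|}-|f|\qquad\text{for all }w.$$
Together with $\rho(\beta,\beta+w)\ge|w|$, this gives (19). ∎

## References

- Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. *J. Amer. Statist. Assoc.* 88.
- Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
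- Ascolani, F. and Zanella, G. (2026). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. *J. Mach. Learn. Res.* 27. arXiv:2505.14343.
- Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276.
- Beck, J. (1981). Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica* 1.
- Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12.
- Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.
- Holmes, C. C. and Held, L. (2006). Bayesian auxiliary variable models for binary and multinomial regression. *Bayesian Anal.* 1.
- Johndrow, J. E., Smith, A., Pillai, N. and Dunson, D. B. (2019). MCMC for imbalanced categorical data. *J. Amer. Statist. Assoc.* 114.
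- Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026). Posterior sampling in Gaussian mixture models beyond the clusterability threshold. arXiv:2612.29319.
- Latała, R. (2005). Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133.
- Ledoux, M. (1999). Concentration of measure and logarithmic Sobolev inequalities. *Séminaire de Probabilités XXXIII*.
- Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.
- Li, S. and Zadik, I. (2026). Functional inequalities from the fundamental limits of Bayesian estimation. arXiv:2611.05831.
- Maurey, B. (1991). Some deviation inequalities. *Geom. Funct. Anal.* 1.
- Milman, E. (2010). Isoperimetric and concentration inequalities: equivalence under curvature lower bound. *Duke Math. J.* 154.
- Qin, Q. and Hobert, J. P. (2019). Convergence complexity analysis of Albert and Chib's algorithm for Bayesian probit regression. *Ann. Statist.* 47.
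- Qin, Q. and Hobert, J. P. (2022). Wasserstein-based methods for convergence complexity analysis of MCMC with applications. *Ann. Appl. Probab.* 32.
- Roy, V. and Hobert, J. P. (2007). Convergence rates and asymptotic standard errors for Markov chain Monte Carlo algorithms for Bayesian probit regression. *J. R. Stat. Soc. B* 69.
- Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* 164.
- Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
- Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.* 2.
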